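# Maintaining a Metric TSP Tour Under Insertions and Deletions: A Threshold at Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1990, Shmoys and Williamson showed that the Held-Karp bound for the symmetric TSP with triangle inequality is monotone in the node set, and used this to bound the cost of Christofides' tour. We ask how short a tour can be kept when nodes are inserted and deleted one at a time and few tour edges may change. We show that the factor 2 of a doubled spanning tree is the threshold. For fixed $0<\varepsilon<\frac12$, staying within $2-\varepsilon$ of the optimum on at most $n$ nodes can require $\Omega(n^{\varepsilon/4})$ edge changes per update on average. This holds for points in the plane, and even if all updates are known in advance. Conversely, in any metric, a polynomial-time randomized online algorithm keeps the expected cost within $2-\varepsilon$ of the Held-Karp bound with $O(n^{4\varepsilon}\log n)$ changes per update on average, provided that the updates do not depend on its random choices. As a consequence, the optimal trade-off for randomized algorithms is $n^{\Theta(\varepsilon)}$. We also show that any fixed positive power of $n$ changes per update, on average, allows some factor below 2 to be kept deterministically at every step.

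---

Two classical heuristics for the traveling salesman problem start from a minimum spanning tree. Doubling the tree gives a tour within a factor 2 of the optimum, and adding a matching on its odd nodes gives the factor $\frac32$ of Christofides [3]. When the customers change over time, one wants a tour that is short and also resembles the previous one. We show that this requirement separates the two heuristics.

Throughout, costs $c_e\ge 0$ are symmetric and satisfy the triangle inequality, and $OPT(V)$ is the cost of a shortest tour on $V$. Write $\mathrm{cut}(S)$ for the set of edges with exactly one end in $S$. The Held-Karp bound [7] is

$$B(V)=\min\Big\{\sum_e c_ex_e:\ x\ge0,\quad x(\mathrm{cut}(v))=2\ \ (v\in V),\quad x(\mathrm{cut}(S))\ge2\ \ (\emptyset\ne S\subsetneq V)\Big\},\tag{1}$$

and $B(V)\le OPT(V)$. A tour on two nodes is a doubled edge. On one node the tour is empty and $B=0$. Shmoys and Williamson [11] proved that

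$$B(O)\le B(V)\qquad\text{for }\emptyset\neq O\subseteq V.\tag{2}$$

From this they derived the inequality behind Wolsey's bound $OPT\le\frac32B$ [13]: if $O\subseteq V$ has even size and $M$ is a minimum-cost perfect matching on $O$, then

$$c(M)\le\tfrac12B(V).\tag{3}$$

An *update sequence* is a sequence $V_0,\dots,V_T$ of nonempty sets of at most $n$ nodes, each obtained from the last by inserting or deleting one node. An algorithm produces a tour $Q_t$ on each $V_t$. It makes $|Q_t\triangle Q_{t-1}|$ *changes* at step $t$, and its *recourse* is the average number of changes over the $T$ steps. It has *ratio* $\rho$ if $\mathbf E\,c(Q_t)\le\rho\,OPT(V_t)$ for every $t$. The sequence is fixed before any random choices are made. An *online* algorithm knows $n$ but not the future updates.

Imase and Waxman [8] introduced this kind of question for Steiner trees. For insertions only, Megow, Skutella, Verschae and Wiese [10] maintain a tour of ratio $2+\varepsilon$ with constant recourse, and Gu, Gupta and Kumar [5] maintain a tree of constant ratio with one swap per insertion. Gupta and Kumar [6] and Łącki et al. [9] maintain Steiner trees under both insertions and deletions. Doubling these trees guarantees no ratio below 2. We know of no earlier work that decides whether a ratio below 2 is compatible with small recourse when nodes can also be deleted.

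Our main result is that every fixed ratio below 2 requires polynomial recourse. Theorem 2 will show that the exponent is correct up to a constant factor for randomized algorithms, and Theorem 3 will treat deterministic ones.

**Theorem 1** *There is an absolute constant $\gamma>0$ with the following property. Let $m\ge1$ and $n\ge2$ be integers, let $0<\delta\le1$, and put*

$$\rho=2-\frac4{m+4}-\delta,\qquad r=\gamma\,\delta^{17}m^{-9}\,n^{1/m}.$$

*(a) There is an update sequence in the Euclidean plane, starting from one point, on which every algorithm of ratio $\rho$ has expected recourse at least $r$, even if it knows the whole sequence.*

*(b) If an online algorithm has ratio $\rho$ on all planar sequences that consist of insertions only, then on one of them some single insertion causes at least $r$ changes in expectation.*

**Proof.** The instances consist of dashed horizontal lines, lying very close together and drawn at very different scales. An optimal tour traverses each dash once and corrects the parities of all scales together. We shall see that a tour which changes slowly must correct them separately at each scale, and that this costs as much as the dashes themselves.

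Let $k=m+4$, and let $q$ be the least power of two with $q\ge200k/\delta^2$. Since $q\le2000m/\delta^2$, it suffices to prove the theorem with

$$r=\frac{\delta\,n^{1/m}}{144\,m\,q^8}.$$

If $n^{1/m}\le8q^7$, then $r<1$ and one insertion proves both parts. Otherwise, let $R$ be the largest power of two that is at most $n^{1/m}/(4q^3)$. Then $R>n^{1/m}/(8q^3)>q^4$.

For $j=0,\dots,m$, put $s_j=R^{j-m}/q^3$. Divide $[0,1]$ into *$j$-blocks* of length $q^3s_j$, and divide each $j$-block into $q$ closed *cells* of length $q^2s_j$. Fix $q/2$ rows of the Sylvester-Hadamard matrix of order $q$, none of them the all-ones row, and call them *patterns*. They are mutually orthogonal vectors in $\{1,-1\}^q$, and each sums to zero. Under pattern $\sigma$, the $a$th cell of every $j$-block is *active* if $\sigma_a=-1$.

*Layer $j$* with pattern $\sigma$ consists of the points $(y,qs_j)$ for which $y$ is a multiple of $s_j$ in an active cell. It has at most $1/s_j$ points. The *axis* consists of the points $(y,0)$ for which $y\in[0,1]$ is a multiple of $s_0$. A *full instance* consists of the axis and layers $0,\dots,m$. Layer 0 has one fixed pattern, and the other layers have arbitrary patterns $\sigma^1,\dots,\sigma^m$. A full instance has at most $4/s_0=4q^3R^m\le n$ points.

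**Lemma 1** *Every full instance has a tour of cost at most $k/2+k/q$.*

**Proof.** For each active cell $[y,y']$ of layer $j$, take the arch that rises from $(y,0)$, runs through the points of the cell, and descends to $(y',0)$. The arches of one layer cost $\frac12$ horizontally and $1/q$ vertically. Join consecutive points of the axis by one edge if an odd number of arches pass above that edge, and by two edges otherwise.

This graph is connected. Every vertical line that avoids the points crosses it an even number of times, so the points of the axis have even degree, as do all the others. Each cell of a layer $j\ge1$ is a union of 0-blocks, and half of each 0-block is active. Hence exactly half of the axis is doubled. The total cost is $\frac32+(m+1)(\frac12+\frac1q)$, and we shortcut an Euler circuit. $\square$

We next show that a good tour cannot be close to edge sets that were chosen before the patterns were known.

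**Lemma 2** *Let $Q$ be a random tour on a random full instance, with $\mathbf E\,c(Q)\le\rho\,(k/2+k/q)$. Let $A_1,\dots,A_m$ be random finite collections of segments. Suppose that each $\sigma^j$ is uniformly distributed and independent of $A_j$. Then for some $j\ge1$,*

$$\mathbf E\,|Q\triangle A_j|\ge\frac{\delta R}{9q^4s_j}.\tag{4}$$

**Proof.** The *width* of an edge is the length of its projection on the axis, and the edge *covers* the points of this projection. Put $\theta_j=q^4s_j$. An edge is in *band* 0 if its width is at most $\theta_0$, and in band $j\ge1$ if its width lies in $(\theta_{j-1},\theta_j]$. As $\theta_m\ge1$, every edge of $Q$ is in a band. Let $N_j(y)$ be the number of edges of $Q$ in band $j$ that cover $y$. Apart from finitely many values of $y$, which we ignore, $\sum_jN_j(y)$ is even. Also

$$c(Q)\ge\sum_{j=0}^m\int_0^1N_j(y)\,dy.\tag{5}$$

For $j\ge1$, let $d_j(y)$ be 1 on the active cells of layer $j$ and 0 elsewhere. Let $d_0(y)$ be 2 on the active cells of layer 0 and 1 elsewhere. We fix $j$ and discard three subsets of $[0,1]$.

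First, we discard the points with $N_j(y)<d_j(y)$. Call an edge of $Q$ *local* if it joins two points of layer $j$ and has width at most $\theta_j$. Local edges lie in band $j$, because $s_j>\theta_{j-1}$ when $j\ge1$. Every other edge of $Q$ that meets layer $j$ has length at least $qs_j/2$. Suppose that $g$ of the intervals of length $s_j$ that make up the active cells are covered by no local edge. These intervals split the layer into $g+1$ groups with no local edge between them. At least two tour edges leave each group, and an edge leaves at most two groups. Therefore $(g+1)qs_j/2\le c(Q)$, and $gs_j\le2c(Q)/q$. For $j=0$ the same argument applies to the axis, whose local edges are distinct from those of layer 0. The first discarded set thus has measure at most $4c(Q)/q$.

Second, we discard the $j$-blocks on which $\sum_{i>j}N_i$ is not constant. At most $c(Q)/\theta_j$ edges lie in bands above $j$, and each spoils at most two blocks. This set has measure at most $2c(Q)/q$.

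Third, for $j\ge1$, let $f_j(y)$ be the number of segments of $A_j$ of width at most $\theta_{j-1}$ that cover $y$. We discard the points where $f_j(y)\ne\sum_{i<j}N_i(y)$. They have measure at most $\theta_{j-1}|Q\triangle A_j|$. For $j=0$, put $f_0=0$ and discard nothing.

At the remaining points, $N_j\ge d_j$ and $N_j\equiv f_j+b\pmod 2$, where $b$ is constant on each $j$-block. (Take $b=0$ on discarded blocks.) At these points, then,

$$N_j\ge d_j+\tfrac12\big(1-(-1)^{d_j+f_j+b}\big).\tag{6}$$

Consider the integral of $(-1)^{d_j+f_j}$ over a whole $j$-block. For $j=0$ it is zero. For $j\ge1$ it equals $\langle\sigma^j,z\rangle$, where $z_a$ is the integral of $(-1)^{f_j}$ over the $a$th cell. The vector $z$ depends only on $A_j$, and $|z_a|\le q^2s_j$. The $q/2$ patterns are orthogonal and have squared norm $q$, so

$$\mathbf E\big[\langle\sigma^j,z\rangle^2\mid A_j\big]\le2\|z\|^2\le\frac2q\,(q^3s_j)^2.$$

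Hence, however $b$ depends on the patterns, the integral of the right side of (6) over $[0,1]$ has expectation at least $\int d_j+\frac12-1/\sqrt{2q}$. That right side never exceeds 3, and $\sum_j\int d_j=(m+3)/2$. Allowing for the discarded sets, we obtain from (5) that

$$\mathbf E\,c(Q)\ge m+2-\frac k{\sqrt{2q}}-\frac{18k}q\,\mathbf E\,c(Q)-3\sum_{j=1}^m\theta_{j-1}\mathbf E\,|Q\triangle A_j|.$$

On the other hand, the hypothesis gives $\mathbf E\,c(Q)\le m+2-\delta k/2+2k/q\le k$. By the choice of $q$,

$$3\sum_{j=1}^m\theta_{j-1}\mathbf E\,|Q\triangle A_j|\ge\frac{\delta k}2-\frac k{\sqrt{2q}}-\frac{20k^2}q\ge\frac{\delta k}2-\frac{\delta k}{20}-\frac{\delta k}{10}\ge\frac{\delta k}3.$$

Some term of the sum is therefore at least $\delta/9$. Since $\theta_{j-1}=q^4s_j/R$, this is (4). $\square$

We now construct the sequence for (a). A *$j$-round* does the following for each of the $q/2$ patterns in turn: it inserts layer $j$ with that pattern, performs $2R/q$ consecutive $(j+1)$-rounds if $j<m$, and deletes layer $j$. The sequence inserts the axis and layer 0 and then performs $R$ consecutive 1-rounds. The number of $j$-rounds is $R^j$, and each spends at most $q/s_j$ updates on layer $j$. Since $R^j/s_j=1/s_0$, the length of the sequence satisfies

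$$T\le(2+mq)/s_0\le2mq/s_0.$$

Let $\Gamma$ be the expected total number of changes made by an algorithm of ratio $\rho$. Choose uniformly one of the moments at which an insertion of layer $m$ has just been completed. Let $Q$ be the tour at that moment, and let $A_j$ be the tour at the start of the enclosing $j$-round. This round is uniform among the $R^j$ disjoint $j$-rounds, so $\mathbf E\,|Q\triangle A_j|\le\Gamma/R^j$. Given the round and the algorithm's random choices, $\sigma^j$ is uniform. Lemmas 1 and 2 now give $\Gamma\ge\delta R/(9q^4s_0)$, and so

$$\frac\Gamma T\ge\frac{\delta R}{18mq^5}\ge r.$$

For (b), insert the axis and then layers $0,\dots,m$ in this order, with $\sigma^1,\dots,\sigma^m$ independent and uniform. Let $Q$ be the final tour, and let $A_j$ be the tour just before layer $j$ is begun. Since the algorithm is online, $A_j$ is independent of $\sigma^j$. At most $2/s_j$ insertions lead from $A_j$ to $Q$. By (4), some insertion, for some choice of patterns, causes at least $\delta R/(18q^4)\ge r$ changes in expectation. $\square$

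Taking $m=1$, we see that every fixed ratio below $\frac65$ requires recourse $\Omega(n)$, which is the order of replacing the whole tour at every step. Taking $m=5$, we see that Christofides' ratio requires recourse $\Omega(n^{1/5})$.

The Held-Karp bound supplies a converse. The case $m=1$ of the next theorem gives back, as $\delta\to0$, the bound $OPT\le\frac32B$.

**Theorem 2** *Let $m$ be an integer with $1\le m\le\log_2n$, and let $0<\delta\le\frac12$. There is a deterministic online algorithm, using polynomial time per update in any metric, that maintains $m$ tours $Q_t^1,\dots,Q_t^m$ such that for every $t$,*

$$\frac1m\sum_{i=1}^mc(Q^i_t)\le\Big(2-\frac1{2m}+6\delta\Big)B(V_t).\tag{7}$$

*Each of the tours has cost at most $(2+4\delta)B(V_t)$ and recourse $O(m^2\delta^{-3}n^{1/m}\log n)$.*

Choosing $i$ uniformly at the outset and following $Q^i$ gives a randomized algorithm with the ratio in (7).

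**Proof.** We build a tree in $m$ levels, which are rebuilt at different frequencies. Tour $i$ is the doubled tree, improved by matching edges chosen at level $i$. The point is that the saving guaranteed by (3) can be divided among the levels.

Deleted nodes may remain in the tree for a while. We call the current nodes *live*, and regard a reinserted node as new. If the distance from a new node $z$ to a deleted node $w$ is not supplied, we define it as the minimum of $c_{zv}+c_{vw}$ over the other live nodes $v$. This preserves the triangle inequality.

From now on, let $R=\lceil n^{1/m}\rceil$, $K=\lceil5m/\delta\rceil$, and $p_i=R^{m-i}$ for $0\le i\le m$. We keep forests $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_m$. Level $i\ge1$ is rebuilt whenever $p_i$ divides $t$, in increasing order of $i$. Let $t_i$ be the time of its latest rebuilding, and let $U_i=V_{t_i}$. Thus $t_1\le\dots\le t_m=t$ and $t-t_i<p_i$.

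To rebuild level $i$, start from $F_{i-1}$ and scan the pairs of nodes of $U_i$ in order of cost, adding each pair that joins two components. Let $F_i(u)$ be the forest after the pairs of cost at most $u$ have been scanned. Let $\nu_i(u)+1$ be the number of its components, isolated nodes included, that meet $U_i$. Then

$$c(F_i(u))\le\varphi_i(u):=c(F_{i-1})+\int_0^u\nu_i(v)\,dv.$$

For $i<m$, let $\tau_i$ be the largest $u\ge0$ with $\varphi_i(u)\ge Kp_iu$, and set $F_i=F_i(\tau_i)$. The function $\varphi_i$ is bounded and piecewise linear, with right derivative $\nu_i$. So $\tau_i$ exists, and

$$c(F_i)\le\varphi_i(\tau_i)=Kp_i\tau_i,\qquad\nu_i(\tau_i)<Kp_i.\tag{8}$$

At level $m$ we complete the scan and put $\tau_m=\infty$. All live nodes then lie in one component of $F_m$.

Fix a time $t$, and write $V=V_t$, $B=B(V)$ and $F=F_m$. We first show that using old information costs little.

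**Lemma 3** *We have $\sum_{j=1}^{m-1}p_j\tau_j\le\delta B$ and $c(F)\le(1+2\delta)B$. Moreover, $|F\setminus F_j|\le(K+1)p_j$ for $0\le j\le m$.*

**Proof.** Let $x$ be optimal for (1). Let $\xi(u)$ be the total $x$-value of the edges of cost greater than $u$, so that $\int_0^\infty\xi(u)\,du=B$. We claim that for $j\ge1$,

$$\nu_j(u)\le\xi(u)+t-t_j.\tag{9}$$

The components of $F_j(u)$ divide $U_j$ into $\nu_j(u)+1$ classes, and nodes in different classes are more than $u$ apart. Let $a$ be the number of classes that meet $V$, so that $a\ge\nu_j(u)+1-|U_j\setminus V|$. If $a\ge2$, add the cut constraints of (1) for the intersections of these classes with $V$. The edges that meet $V\setminus U_j$ have total value at most $2|V\setminus U_j|$, so $2a\le2\xi(u)+2|V\setminus U_j|$. In every case, then, $a-1\le\xi(u)+|V\setminus U_j|$. Since $|U_j\triangle V|\le t-t_j$, this proves (9).

Let $u\le\tau_j$. Every end of an edge of $F\setminus F_j(u)$ belongs to $U_j$ or was inserted after time $t_j$. As $F$ is a forest,

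$$|F\setminus F_j(u)|\le\nu_j(u)+t-t_j.\tag{10}$$

With (8), this proves the last assertion for $1\le j<m$. For $j=m$ it is trivial, and for $j=0$ it holds because $F$ has at most $n+p_1\le2p_0$ nodes.

Given $u\ge0$, let $j$ be the first level with $\tau_j>u$. No edge of $F_j(u)$ costs more than $u$. By (9) and (10), $F$ has at most $\xi(u)+2(t-t_j)$ edges that do. Integrating over $u$ and using $t_m=t$, we get

$$c(F)\le B+2Z,\qquad\text{where }Z=\sum_{j=1}^{m-1}p_j\tau_j.$$

For $1\le j<m$, (8) and (9) give $Kp_j\tau_j\le c(F)+B+p_j\tau_j$. Summing yields $(K-1)Z\le2m(B+Z)$. Since $K-1-2m\ge2m/\delta$, we conclude that $Z\le\delta B$. $\square$

A *link* of a forest $H$ is a pair of nodes in the same component. For a set $L$ of links, let $P(L)$ consist of the edges of $H$ that lie on an odd number of the paths joining the ends of the links. It is the unique subset of $H$ with the same odd-degree nodes as $L$, and it does not change if $H$ is enlarged. Define

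$$\mathrm{gain}(L)=c(P(L))-c(L).$$

This is the amount saved if, in the doubled forest, one copy of $P(L)$ is replaced by $L$.

Put $b_i=Kp_{i-1}/\delta$ and $\mu_i=\delta\,c(F_i)/b_i$. When level $i$ is rebuilt, we choose a set $L_i$ of links of $F_i$ that maximizes $\mathrm{gain}(L)-\mu_i|L|$. If $c(F_i)=0$, we take $L_i=\emptyset$. To compute $L_i$, add all links to $F_i$ as extra edges, with their costs increased by $\mu_i$. The edge sets with the same odd-degree nodes as $F_i$ are exactly the sets $L+(F_i\setminus P(L))$, and a cheapest one can be found in polynomial time [4]. Comparison with $L=\emptyset$ shows that

$$\mathrm{gain}(L_i)\ge0,\qquad|L_i|\le b_i/\delta.\tag{11}$$

Although the sets $L_i$ were chosen at different times, together they gain nearly as much as (3) promises at the present time.

**Lemma 4** $\displaystyle\sum_{i=1}^m\mathrm{gain}(L_i)\ge(1-m\delta)\,c(F)-\big(\tfrac12+2\delta\big)B.$

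**Proof.** Let $h$ be the largest index with $c(F_h)\le\delta B$. If $h=m$, the lemma follows from (11), so suppose that $h<m$.

Let $C$ be the component of $F$ that contains $V$. Root $C$ at a live node, and root the other components arbitrarily. Let $D$ be the set of edges that join deleted nodes to their parents. It includes every edge outside $C$. If the parent edge of a deleted node $w$ was added at level $j$, then $w\in U_j\setminus V$, so $j<m$, and the edge costs at most $\tau_j$. As $|U_j\setminus V|\le p_j$, Lemma 3 gives $c(D)\le\delta B$.

Start with the edge set $Y=C\setminus F_h$, and process the deleted nodes of $C$ from the leaves upward. Whenever such a node has odd degree in $Y$, toggle its parent edge in $Y$. This never increases the number of odd nodes. At the end, the odd nodes of $Y$ form a set $O\subseteq V$ with $|O|\le2|F\setminus F_h|$. Let $M$ be a minimum-cost perfect matching on $O$. Then $P(M)=Y\supseteq F\setminus(F_h\cup D)$. By (3) and Lemma 3,

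$$c(P(M))\ge c(F)-2\delta B,\qquad c(M)\le B/2,\qquad|M|\le(K+1)p_h.$$

Assign each edge of $M$ to the least $i>h$ for which it is a link of $F_i$, and let $M_i$ be the set of edges assigned to $i$. We claim that $|M_i|\le b_i$. For $i=h+1$ this follows from the bound on $|M|$.

For $i>h+1$, the ends of an edge of $M_i$ lie in different components of $F_{i-1}$. Either one end was inserted after time $t_{i-1}$, or the edge costs more than $\tau_{i-1}$. There are at most $p_{i-1}$ edges of the first kind, since $M$ is a matching. By (8) and the choice of $h$, we have $\tau_{i-1}>\delta B/(Kp_{i-1})$, so there are at most $Kp_{i-1}/(2\delta)$ of the second kind. This proves the claim.

The choice of $L_i$ now gives $\mathrm{gain}(L_i)\ge\mathrm{gain}(M_i)-\delta\,c(F)$ for $i>h$. Finally, $P(M)$ is the symmetric difference of the sets $P(M_i)$, and so

$$\sum_{i>h}\mathrm{gain}(M_i)\ge c(P(M))-c(M)\ge c(F)-\big(\tfrac12+2\delta\big)B.$$

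Together with (11) for $i\le h$, this proves the lemma. $\square$

A few links may cover many edges, so we need a way to remove $P(L)$ with few changes. Let $H$ be a forest with at most $N$ nodes. For our forests we can take $N=2p_0\le2n^2$.

For an edge $e$ at a node $v$, the *weight of $e$ at $v$* is the number of nodes separated from $v$ by deleting $e$. At each node of degree at least two, *pair* the two edges of largest weight, breaking ties by a fixed order. For $Y\subseteq H$, the pairs that lie within $Y$ chain its edges into edge-disjoint paths. Replace each of these paths by a single edge between its ends, and call the result $\mathrm{sh}_H(Y)$. Define the multigraph

$$G(H,L)=H+L+\mathrm{sh}_H\big(H\setminus P(L)\big).$$

All its degrees are even, and by the triangle inequality

$$c(G(H,L))\le2c(H)-\mathrm{gain}(L).\tag{12}$$

**Lemma 5** *Let $H\subseteq H'$ be forests with at most $N$ nodes, and let $L$ be a set of links of $H$. Then $G(H,L)$ differs from $G(H,\emptyset)$ in $O(|L|\log N)$ edges, and from $G(H',L)$ in $O(|H'\setminus H|\log N)$ edges.*

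**Proof.** Walk along a path of $H$. The weight of the edge behind us increases, and that of the edge ahead decreases. If these two edges are not paired at some node, a third edge there is at least as heavy as the lighter of them. If the lighter is the one behind, the weight behind at least doubles in the next step. This can happen at most $\log_2N$ times, and the other case is symmetric. So the path consists of at most $2\log_2N+1$ chained pieces.

Removing one such piece from $Y$ replaces one edge of $\mathrm{sh}_H(Y)$ by at most two. The forest $P(L)$ has at most $2|L|$ odd nodes, so it is an edge-disjoint union of at most $|L|$ paths. This proves the first assertion.

For the second, it suffices to add one edge $uv$. Changing the pair at one node alters $O(1)$ shortcut edges, so we count the nodes whose pair changes. Root the component of $H$ that contains $u$ at $u$. For a node $z\ne u$ in it, let $a(z)$ be the weight at $z$ of its parent edge. This is the only weight at $z$ that is affected, and it increases.

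The pair at $z$ can therefore change only if two children of $z$ have subtrees with at least $a(z)$ nodes each. The subtree of such a node $z$ contains more than half of the component, so all such nodes lie on one path from $u$. If $z'$ is one of them below $z$, then one of the two large subtrees at $z$ avoids $z'$, and hence $a(z')\ge2a(z)$. There are thus at most $\log_2N$ such nodes. Counting the side of $v$, and the nodes $u$ and $v$ themselves, at most $2\log_2N+2$ pairs change. $\square$

It remains to pass from multigraphs to tours.

**Lemma 6** *Suppose that multigraphs $G_t$ are given online, that all their degrees are even, and that $V_t$ lies in one component of $G_t$. Then tours $Q_t$ on $V_t$ with $c(Q_t)\le c(G_t)$ can be maintained in polynomial time with $O(1+|G_t\triangle G_{t-1}|)$ changes at step $t$.*

**Proof.** Add a loop at each live node, and keep an Euler circuit of each component. The tour visits the live nodes in the order in which their loops occur, which gives the cost bound.

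Let $\ell=1+|G_t\triangle G_{t-1}|$, the number of edges and loops that enter or leave at step $t$. Remove the departing ones from their circuits, and regard each new one as a trail. This yields at most $\ell$ trails besides the unbroken circuits. Each node carries an even number of their ends, so they can be concatenated into at most $\ell$ closed trails.

While two closed trails share a node, splice them there. An unbroken circuit takes part only if it contains an end of a new edge, so there are at most $3\ell$ splices. In all, only $O(\ell)$ transitions between consecutive edges are new. Two successive loops with no new transition between them were also successive before. Hence $O(\ell)$ tour edges enter, and $O(\ell)$ leave. $\square$

Let $Q^i$ be the tour obtained from $G(F,L_i)$ by Lemma 6. By (11), (12) and Lemma 3, it costs at most $(2+4\delta)B$. By Lemma 4, the mean cost of the $m$ tours is at most

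$$\Big(2-\frac1m+\delta\Big)(1+2\delta)B+\frac{\frac12+2\delta}m\,B=\Big(2-\frac1{2m}+5\delta+2\delta^2\Big)B,$$

which gives (7).

Consider a step at which the first level to be rebuilt is $j$. The old and new forests both contain $F_{j-1}$, and each has at most $(K+1)p_{j-1}$ further edges. If $i<j$, then $L_i$ is unchanged, and we compare both multigraphs with $G(F_{j-1},L_i)$. If $i\ge j$, then the old and new sets $L_i$ have size at most $Kp_{j-1}/\delta^2$ by (11), and we compare both with $G(F_{j-1},\emptyset)$. In either case, Lemmas 5 and 6 bound the number of changes by $O(K\delta^{-2}p_{j-1}\log n)$.

There are at most $T/p_j$ such steps. Summing over $j$, the recourse is $O(mK\delta^{-2}R\log n)$, as claimed. $\square$

Several ingredients of this proof are borrowed. Rebuilding at geometrically spaced frequencies is in the manner of Bentley and Saxe [1]. The gain of a set of links is a parity version of the cover advantage of Chen, Khanna and Tan [2]. The pairing in Lemma 5 is an unrooted form of the heavy paths of Sleator and Tarjan [12]. Lemma 6 is a version for general Eulerian multigraphs of the shortcutting of changing trees in [10].

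Together, the two theorems locate the threshold.

**Corollary 1** *Fix $0<\varepsilon<\frac12$. The least worst-case expected recourse of a randomized online algorithm of ratio $2-\varepsilon$ is $\Omega(n^{\varepsilon/4})$ and $O(n^{4\varepsilon}\log n)$. Ratio $2+\varepsilon$ is attained deterministically with recourse $O(\log^3n)$.*

**Proof.** Apply Theorem 1 with $m=\lfloor4/\varepsilon\rfloor-3$, for which $4/(m+4)<\varepsilon$ and $1/m\ge\varepsilon/4$. Apply Theorem 2 with $m=\lceil1/(2\varepsilon)\rceil-1$, for which $1/(2m)<\varepsilon$ and $1/m\le4\varepsilon$. For the last statement, take $m=\lfloor\log_2n\rfloor$ in Theorem 2 and follow any one of the tours. In each case let $\delta$ be a sufficiently small constant. $\square$

The same upper bound complements Theorem 1(b). If we build all levels at time 0 and then shift the rebuilding schedule by a uniformly random offset modulo $p_1$, level $j$ is rebuilt at any given step with probability $1/p_j$. The bound of Theorem 2 then holds for the expected number of changes at each single step.

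A further use of monotonicity removes the randomization, at the price of a smaller improvement on 2.

**Theorem 3** *For each fixed integer $m\ge1$ there are a constant $\varepsilon_m>0$ and a deterministic polynomial-time online algorithm that, in any metric, maintains a single tour with $c(Q_t)\le(2-\varepsilon_m)B(V_t)$ for every $t$, with recourse $O(n^{1/m}\log n)$.*

**Proof.** We use induction on $m$, and constants may depend on $m$. We may assume that $n\ge2^m$. For $m=1$, Theorem 2 gives $\varepsilon_1=\frac14$. For $m\ge2$, put $\eta=\varepsilon_{m-1}/8$, and maintain the forests $F_i$ and link sets $L_i$ as above with $\delta=\eta^m/(50m)$.

For $2\le j\le m$, we also keep a set $W_j$ that contains one live node from each component of $F_{j-1}$ having a live node. By (8), $|W_j|\le(K+1)p_{j-1}=O(R^{m-1})$. While level $j-1$ is not rebuilt, each update causes at most one insertion into $W_j$, followed by at most one deletion. We run the algorithm for $m-1$ on $W_j$, restarting it whenever level $j-1$ is rebuilt. Its tour $S_j$ has recourse $O(R\log n)$ between restarts. By (2), $c(S_j)\le(2-\varepsilon_{m-1})B$.

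At each step, let $i$ be the first level with $\mathrm{gain}(L_i)\ge c(F_i)/(4m)$, and let $j$ be the first level after $i$ with $c(F_{j-1})<\eta\,c(F_j)$. We apply Lemma 6 to one of three multigraphs.

If $i$ does not exist, we use $G(F,\emptyset)$. Lemma 4 gives $(\frac34-m\delta)c(F)\le(\frac12+2\delta)B$. So $c(F)\le\frac34B$, and the cost is at most $\frac32B$.

If $i$ exists but $j$ does not, we use $G(F,L_i)$. Here $c(F_i)\ge\eta^mc(F)$, so the cost is at most

$$\Big(2-\frac{\eta^m}{4m}\Big)(1+2\delta)B\le\Big(2-\frac{\eta^m}{8m}\Big)B.$$

If both exist, we use $G(F_{j-1},L_i)+S_j$. It has even degrees and connects the live nodes. As $c(F)\le2B$, its cost is at most $4\eta B+(2-\varepsilon_{m-1})B=(2-\varepsilon_{m-1}/2)B$. In all three cases we may take $\varepsilon_m=\eta^m/(8m)$.

Now consider a step at which the first level to be rebuilt is $\ell$. Whether we are in the third case with $j<\ell$ depends only on the levels before $\ell$, so the answer is the same before and after the step. If we are, then only $S_j$ changes, and it is not restarted. These steps contribute $O(R\log n)$ to the recourse.

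Otherwise, the forests used before and after the step both consist of $F_{\ell-1}$ and $O(p_{\ell-1})$ further edges. Any tour $S_j$ in use has $j\ge\ell$, and so has $O(p_{\ell-1})$ edges. The two link sets either are the same set $L_i$ with $i<\ell$, or both have size $O(p_{\ell-1})$. By Lemmas 5 and 6, the step makes $O(p_{\ell-1}\log n)$ changes. There are at most $T/p_\ell$ such steps, so they too contribute $O(R\log n)$. $\square$

Two gaps remain. As $\varepsilon\to0$, Theorems 1 and 2 place the exponent of the randomized recourse between $\varepsilon/4$ and $(2+o(1))\varepsilon$, and we have not determined the constant. For deterministic algorithms, Theorem 1 forces $\varepsilon_m=O(1/m)$, while the value obtained in Theorem 3 is far smaller. We do not know whether a single tour can be kept within $2-\Omega(1/m)$ of the optimum at every step with this recourse.
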